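\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic,natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newcommand{\eps}{\varepsilon}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\rank}{\mathrm{rank}}

\title{Diameter bounds for differentially private linear optimization\\ without mean estimation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The main theorem of Sun, Suresh and Menon says that private feature preprocessing lets differentially private gradient descent learn a linear classifier with error proportional to the diameter of the features. Their argument rests on a private estimate of the feature mean in $d$ dimensions. We give an elementary proof that estimates no mean. When the bias is minimized exactly, the derivatives of the individual losses sum to zero, and replacing one sample moves all the others in the same direction. The sensitivity of the gradient is then governed by the diameter, wherever the data lie. The proof uses only the exponential mechanism, the Gaussian mechanism and composition. It also removes the theorem's requirement that the sample size grow with $\sqrt d$, and one of its error terms.
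\end{abstract}

\section{Introduction}

Differentially private stochastic gradient descent (DPSGD) \citep{abadi} adds noise at the scale of the largest permitted gradient. For linear models, the resulting error bound is proportional to the largest feature norm $R$ \citep{song}. \citet{ssm} replace $R$ in the leading term by the diameter of the features. They privately estimate the mean, translate and clip the features, run DPSGD, and carry the solution back through these transformations.

The heaviest ingredient is the mean estimator of \citet{huang}. It combines a random Hadamard rotation, $d$ private medians, a private quantile and a clipped mean, and it is the reason that the theorem needs more than $\sqrt d/\eps$ samples. Yet a translation of the features affects only one parameter of the optimal classifier, the bias. So we ask:

\begin{center}
\textit{Can the diameter bound be proved without locating the data?}
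\end{center}

We show that it can.
\begin{enumerate}
\item A sign argument bounds the sensitivity of the gradient, taken at the best bias, in terms of distances between features (Lemma~\ref{lem:sens}). This takes the place of mean estimation, translation and augmentation, and of the comparison of ranks and minimizers across transformed datasets.
\item From it we derive the main theorem of \citet{ssm}, with no condition on the sample size and without the additive term involving the loss at zero (Theorem~\ref{thm:main}). No result on private mean estimation, quantile estimation or optimization is assumed.
\item Like the original algorithm, ours is tuned using the norm of the minimizer. A small example, separate from the proof, shows that this is unavoidable (Proposition~\ref{prop:tuning}).
\end{enumerate}

Section~\ref{sec:prelim} fixes the setting, and Section~\ref{sec:related} states the results and credits earlier work. Section~\ref{sec:counter} gives the example. Section~\ref{sec:alg} presents the algorithm and proves the main lemma. The remaining proofs are in the appendices.

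\section{Preliminaries}\label{sec:prelim}

\paragraph{Classification.}
A dataset $D$ consists of $n$ samples $(x_i,y_i)\in\RR^d\times\{-1,1\}$ with Euclidean norm $\|x_i\|\le R$. For a convex, $G$-Lipschitz function $\phi:\RR\to\RR_+$, the loss of $\theta=(w,b)$ is
\[
L(w,b)=\frac1n\sum_i\phi\big(y_i(w\cdot x_i+b)\big).
\]
We call $w\cdot x_i+b$ the \emph{score} of sample $i$. Let $\theta^*=(w^*,b^*)$ minimize $L$, and write $L^*=L(\theta^*)$ and $z_i^*=w^*\cdot x_i+b^*$. For utility, we keep the standing assumption of \citet{ssm}.

\begin{assumption}[Nontrivial minimizer]\label{ass}
There are $i,j$ with $z_i^*z_j^*\le0$.
\end{assumption}

\paragraph{Differential privacy.}
Two datasets are neighbors if one arises from the other by replacing a sample. An algorithm $\mathcal A$ is $(\eps,\delta)$-DP if $\Pr(\mathcal A(D)\in O)\le e^\eps\Pr(\mathcal A(D')\in O)+\delta$ for all neighbors $D,D'$ and events $O$. Throughout, $0<\delta\le1/2$. The \emph{sensitivity} of a function of the dataset is its largest change, in Euclidean norm, between neighbors. We use three standard facts.
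\begin{itemize}
\item \emph{Exponential mechanism} \citep{mt}. If each of finitely many real functions $s_k$ has sensitivity at most $s$, then drawing $k$ with probability proportional to $e^{-\eps s_k/(2s)}$ is $(\eps,0)$-DP.
\item \emph{Gaussian mechanism} \citep{bs}. Adding independent $\mathcal N(0,\sigma^2I_d)$ noise to $T$ adaptively chosen queries of sensitivity at most $s$ is $(\rho+2\sqrt{\rho\log(1/\delta)},\delta)$-DP, where $\rho=Ts^2/(2\sigma^2)$.
\item \emph{Composition} \citep{dr}. Both privacy parameters add under adaptive composition.
\end{itemize}

\paragraph{Notations.}
Let $\Delta=\max_{i,j}\|x_i-x_j\|\le2R$ be the diameter. Let $P$ and $M$ be the orthogonal projectors onto the spans of the vectors $x_i$ and $(x_i,1)$, respectively, so that $\rank(P)\le\rank(M)$. Write $\|\theta\|_M=\|M\theta\|$ and $[z]_+=\max\{z,0\}$. Left and right derivatives are denoted by $\partial^-$ and $\partial^+$.

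\section{Related work and our contribution}\label{sec:related}

\textbf{The diameter bound.} The result to be proved is the following.

\begin{theorem}[{\citealp[Theorem 1]{ssm}}]\label{thm:ssm}
Let $\eps=O(1)$ and $n=\Omega\big(\sqrt{d\log(1/\delta)\log R}\,\log(d)/\eps\big)$. Some $(\eps,\delta)$-DP algorithm built from feature preprocessing and DPSGD returns $\hat\theta$ such that, under Assumption~\ref{ass},
\[
\EE L(\hat\theta)-L^*=O\left(G\|\theta^*\|_M\Big(\Delta+\frac R{n^2}\Big)\frac{\sqrt{\rank(M)\log(1/\delta)}+\log n}{n\eps}+\frac{\phi(0)\log n}{n\eps}\right).
\]
\end{theorem}

The algorithm is not told $\Delta$. Its step size, inherited from \citet[Theorem 3.1]{song}, is set using $\|\theta^*\|_M$ and $\rank(M)$. We make these two tuning parameters explicit as public inputs $W$ and $r$.

\begin{theorem}\label{thm:main}
Let $0<\eps\le1$, $W>0$ and $r\ge1$, and put
\[
\gamma=800\,\frac{\sqrt{r\log(1/\delta)}+\log n}{n\eps},\qquad\alpha=10\gamma.
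\]
Algorithm~\ref{alg} is $(\eps,\delta)$-DP on all datasets. If Assumption~\ref{ass} holds, $\|w^*\|\le W$ and $\rank(P)\le r$, then its output satisfies
\[
\EE L(\hat\theta)-L^*\le25\,\alpha\,GW\Big(\Delta+\frac R{n^2}\Big).
\]
\end{theorem}

Theorem~\ref{thm:ssm} follows for every $n$ and $d$. Indeed, $M\theta^*$ has the same scores as $\theta^*$, so it is also a minimizer satisfying Assumption~\ref{ass}. Apply Theorem~\ref{thm:main} to it with $W=\|\theta^*\|_M$, $r=\rank(M)$ and privacy parameter $\min\{\eps,1\}$. (If $W=0$, return $0$.) Our algorithm is a different one from that of \citet{ssm}: its preprocessing reweights the samples, and it releases the bias after the descent. In both analyses DPSGD uses full batches.

\medskip\noindent
\textbf{The original proof.}
The only earlier proof we know is that of \citet{ssm}. It imports the mean estimator of \citet{huang}, the quantile estimator of \citet{dick} and the convergence theorem of \citet{song}, and connects them through five lemmas. One of its steps also needs repair. In their Appendix B.5, a lower bound on the loss after clipping omits the clipped points that are misclassified. Clipping decreases the loss of those points, so their terms cannot be omitted. We account for the samples affected by preprocessing by bounding the norm of the trained weights.

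\medskip\noindent
\textbf{Borrowed ideas.}
Weights based on counts of nearby points are due to \citet{tsfadia} and \citet{al}, and were combined with DPSGD by \citet{asi}. \citet{nsv} and \citet{hsu} use such counts to select a radius. Running the exponential mechanism on a derivative follows \citet{ra}. Measuring progress only in the span of the features is the idea of \citet{song}, and the calculation in Lemma~\ref{lem:sgd} is that of \citet{lsb}. The identity $\sum_ip_ia_i=0$ below is the familiar equality constraint in the dual of a support vector machine. What we have not seen before is its use in Lemma~\ref{lem:sens} to avoid private centering.

\section{A counter-example for untuned algorithms}\label{sec:counter}

Theorem~\ref{thm:ssm} would be false if the algorithm received no information about $\|\theta^*\|_M$.

\begin{proposition}[Appendix~\ref{app:tuning}]\label{prop:tuning}
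Let $\phi(z)=[1-z]_+$, $d=1$, $R=n\ge4$ with $n$ even, $\eps\le1$ and $\delta\le1/10$. There are two datasets satisfying Assumption~\ref{ass}, each with $\rank(M)=2$, $\|\theta^*\|_M\le1$ and $\|\theta^*\|_M\Delta=2$, such that every $(\eps,\delta)$-DP algorithm has expected excess loss at least $1/30$ on one of them.
\end{proposition}

For $\eps=1$ and $\delta=n^{-2}$, the bound in Theorem~\ref{thm:ssm} is $O(\log(n)/n)$ on both datasets. They differ in two distant points, which a private algorithm cannot detect and which make large weights costly.

\section{A DPSGD algorithm with the bias minimized out}\label{sec:alg}

Replace $\phi$ by $(\phi-\phi(0))/G$, which divides the excess loss by $G$. Then $\ell_i(z)=\phi(y_iz)$ is convex, $1$-Lipschitz and bounded below, and $|\ell_i(z)|\le|z|$. Statements about utility below assume the hypotheses of Theorem~\ref{thm:main}. Statements about sensitivity hold for all datasets.

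The optimal scores lie in an interval of length $W\Delta$, which contains $0$ by Assumption~\ref{ass}. Hence
\begin{equation}\label{eq:scores}
|z_i^*|\le W\Delta\quad\text{for all }i.
\end{equation}
In particular $\theta=0$ has excess loss at most $W\Delta$, which settles the case $\alpha>1$. From now on $\alpha\le1$, and so $n\ge\alpha n\ge6000$.

\medskip\noindent
\textbf{Feature preprocessing.}
For a radius $\tau>0$, define the sample weights and the discarded mass by
\[
p_i=\Big[\tfrac3n\,\#\{j:\|x_i-x_j\|\le\tau\}-2\Big]_+\in[0,1],\qquad m_\tau=1-\frac1n\sum_ip_i.
\]
Let $f_i(z)=\ell_i(z)+\alpha|z|$. This function is convex and $2$-Lipschitz, and tends to infinity with $|z|$. Put $\lambda=\alpha\tau/W$ and
\[
H(w,b)=\frac1n\sum_ip_if_i(w\cdot x_i+b),\qquad F(w)=\min_bH(w,b),\qquad J(w)=F(w)+\frac\lambda2\|w\|^2.
\]
Let $u_\tau$ be the minimizer of $J$. The definitions give $F(w)=F(Pw)$, hence $Pu_\tau=u_\tau$, and
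\begin{equation}\label{eq:close}
|H(w,b)-L(w,b)|\le(m_\tau+\alpha)\max_i|w\cdot x_i+b|.
\end{equation}

\medskip\noindent
\textbf{The gradient at the best bias.}
Given $w$, choose a minimizer $b$ of $H(w,\cdot)$. There $\partial_b^-H\le0\le\partial_b^+H$, so we can choose $\nu\in[0,1]$ such that
\[
a_i=\big((1-\nu)\,\partial^-f_i+\nu\,\partial^+f_i\big)(w\cdot x_i+b)\qquad\text{satisfies}\qquad\sum_ip_ia_i=0.
\]
Make both choices by any fixed rule, and set
\[
g(w)=\frac1n\sum_ip_ia_ix_i.
\]
Convexity of the $f_i$ gives $H(v,c)\ge F(w)+g(w)\cdot(v-w)$ for all $(v,c)$. Thus $F$ is convex and $g(w)$ is a subgradient of $F$ at $w$. Neither $b$ nor the sample weights are released.

\begin{lemma}\label{lem:sens}
For every $\tau$ and $w$, the vector $g(w)$ has norm at most $2\tau$ and sensitivity at most $20\tau/n$.
\end{lemma}

\begin{proof}
Let $D'$ differ from $D$ in the last sample, and mark its quantities with primes. For $i<n$, the count defining $p_i$ changes by at most one, so
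\begin{equation}\label{eq:weights}
\sum_{i<n}|p_i-p_i'|\le3.
\end{equation}
A point with positive weight in either dataset is within $\tau$ of more than $2n/3-1\ge(n-1)/2$ of the $n-1$ shared points. Any two such points are therefore within $2\tau$ of each other. For a linear combination of such points, matching the positive coefficients against the negative ones shows that
\begin{equation}\label{eq:zerosum}
\sum_j c_j=0\quad\Longrightarrow\quad\Big\|\sum_j c_jx_j\Big\|\le\tau\sum_j|c_j|.
\end{equation}
Since $|a_i|\le2$, this gives $\|g(w)\|\le2\tau$. Next write
\[
n\big(g(w)-g'(w)\big)=\sum_{i<n}p_i(a_i-a_i')x_i+\Big[\sum_{i<n}(p_i-p_i')a_i'x_i+p_na_nx_n-p_n'a_n'x_n'\Big].
\]
The coefficients on the right sum to zero. By \eqref{eq:weights}, those in the bracket have total absolute value at most $6+2+2=10$. Those in the first sum \emph{all have the same sign}, because every $a_i$ is nondecreasing in $(b,\nu)$, ordered lexicographically. So their total absolute value is also at most $10$. Now apply \eqref{eq:zerosum}.
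\end{proof}

\noindent
\textbf{Private search.}
Two scalars must be chosen privately, the radius and the final bias. One routine finds both.

\begin{lemma}[Appendix~\ref{app:search}]\label{lem:search}
Let $q_1,\dots,q_K$ be real queries of sensitivity at most $10/n$, where $K<n^7$, and put $q_0=q_{K+1}=0$. There is an $(\eps/3,0)$-DP routine \textsc{Search} returning $k\in\{0,\dots,K\}$ such that, with probability at least $1-n^{-6}$, both $q_k\le\gamma$ and $q_{k+1}\ge-\gamma$.
\end{lemma}

When both inequalities hold, we say that the search \emph{succeeds}.

\begin{algorithm}[t]
\caption{DPSGD with the bias minimized out}\label{alg}
\begin{algorithmic}[1]
\REQUIRE Dataset $D$; parameters $\eps,\delta,R,W,r$. If $\alpha>1$, return $0$.
\STATE \textbf{Preprocessing.} Let $\tau_k=2^{1-k}R$. Run \textsc{Search} on
\[
q_k=m_{\tau_k}+\gamma\|u_{\tau_k}\|/W-3\gamma,\qquad1\le k\le\lceil2\log_2n\rceil.
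\]
Set $\tau=\tau_k$ for the returned $k$. This fixes $p_i$, $\lambda$, $H$ and $g$.
\STATE \textbf{DPSGD.} Let $T=n^2$, $\sigma=120\tau\sqrt{\log(1/\delta)}/\eps$ and $w_1=0$. For $t=1,\dots,T$, draw $\xi_t\sim\mathcal N(0,\sigma^2I_d)$ and set
\[
w_{t+1}=w_t-\eta_t\big(g(w_t)+\xi_t+\lambda w_t\big),\qquad\eta_t=\frac2{\lambda(t+1)}.
\]
Let $\hat w=\frac2{T(T+1)}\sum_{t=1}^Tt\,w_t$.
\STATE \textbf{Bias.} Let $h=RW/n^3$ and $b_k=(k-4n^6)h$. Run \textsc{Search} on
\[
q_k=\partial_b^+H(\hat w,b_k),\qquad1\le k<8n^6.
\]
Set $\hat b=b_k$ for the returned $k$.
\STATE \textbf{Return} $\hat\theta=(\hat w,\hat b)$.
\end{algorithmic}
\end{algorithm}

\medskip\noindent
\textbf{Choosing the radius.}
Step 1 looks for a small radius at which little mass is discarded and the regularized solution is short.

\begin{lemma}[Appendix~\ref{app:radius}]\label{lem:radius}
The queries in Step 1 have sensitivity at most $6/n$. If that search succeeds, then $m_\tau\le4\gamma$, $\|u_\tau\|\le4W$ and $\tau\le2\Delta+2R/n^2$.
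\end{lemma}

\noindent
\textbf{DPSGD on the reweighted data.}
Inside the span of the features, Step 2 is ordinary stochastic gradient descent on the strongly convex function $J$.

\begin{lemma}[Appendix~\ref{app:sgd}]\label{lem:sgd}
Conditionally on any value of $\tau$,
\[
\EE J(P\hat w)-J(u_\tau)\le\lambda W^2/2\qquad\text{and}\qquad\EE\|P\hat w-u_\tau\|^2\le W^2.
\]
\end{lemma}

\noindent
\textbf{Releasing the bias.}
The penalty $\alpha|z|$ forces the scores to be small at every nearly stationary bias. There $H$ is close to $L$, by \eqref{eq:close}.

\begin{lemma}[Appendix~\ref{app:bias}]\label{lem:bias}
If $m_\tau\le4\gamma$, $\|P\hat w\|\le n^3W$ and the search in Step 3 succeeds, then
\[
L(\hat w,\hat b)\le F(\hat w)+3\alpha\Delta\big(W+\|P\hat w\|\big)+h.
\]
\end{lemma}

Adding these errors proves Theorem~\ref{thm:main}; see Appendix~\ref{app:main}.

\section{Discussion}

The diameter bound does not require a private estimate of where the data lie. Minimizing over the bias makes the gradient invariant under translation, and the location enters only through one scalar at the end. We have optimized neither constants nor running time. Algorithm~\ref{alg} uses exact convex minimization and a grid of polynomial size, and it is slower than the algorithm of \citet{ssm}. Whether a minibatch version is competitive in practice is open.

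\appendix

\section{Proof of Proposition~\ref{prop:tuning}}\label{app:tuning}

Let $D$ contain $n/2$ copies each of $(1,1)$ and $(-1,-1)$. Form $D'$ by replacing one copy of each with $(-n,1)$ and $(n,-1)$. Both losses are convex and even in $b$, so $b=0$ is optimal for every $w$. At $b=0$ the losses are
\[
[1-w]_+\qquad\text{and}\qquad\tfrac{n-2}n[1-w]_++\tfrac2n[1+nw]_+.
\]
Their minimizers $w=1$ and $w=-1/n$ have the stated properties. On $D$, any output with $w<1/2$ has excess loss at least $1/2$. On $D'$, so does any output with $w\ge1/2$, since the loss is at least $1+w$ and the minimum is at most $1$. If the expected excess loss is at most $\beta$ on both datasets, Markov's inequality and two applications of privacy give
\[
1-2\beta\le\Pr\nolimits_D(w\ge1/2)\le e^2\Pr\nolimits_{D'}(w\ge1/2)+(1+e)\delta\le2e^2\beta+(1+e)/10.
\]
Hence $\beta>1/30$.\qed

\section{Remaining proofs for Section~\ref{sec:alg}}

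\subsection{Proof of Lemma~\ref{lem:search}}\label{app:search}

Let $s_k=\max\{q_k,-q_{k+1}\}$ and draw $k$ with probability proportional to $e^{-n\eps s_k/60}$. This is the exponential mechanism with parameter $\eps/3$. The largest $k\le K$ with $q_k\le0$ has $s_k\le0$. So an index with $s_k>\gamma$ is drawn with probability at most $n^7e^{-n\eps\gamma/60}\le n^{-6}$.\qed

\subsection{Proof of Lemma~\ref{lem:radius}}\label{app:radius}

Fix $\tau$ and a pair of neighbors. Integrating Lemma~\ref{lem:sens} along segments shows that $J-J'=F-F'$ is $(20\tau/n)$-Lipschitz. By strong convexity,
\[
\lambda\|u_\tau-u_\tau'\|^2\le J(u_\tau')-J(u_\tau)+J'(u_\tau)-J'(u_\tau')\le\frac{20\tau}n\|u_\tau-u_\tau'\|.
\]
Thus $\gamma\|u_\tau\|/W$ has sensitivity at most $2/n$. By \eqref{eq:weights}, $m_\tau$ has sensitivity at most $4/n$.

If $\tau\ge\Delta$, then every $p_i$ equals $1$, so $m_\tau=0$ and $F\ge L^*$. By \eqref{eq:scores} and \eqref{eq:close},
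\[
L^*+\tfrac\lambda2\|u_\tau\|^2\le J(u_\tau)\le J(w^*)\le L^*+\alpha W\Delta+\tfrac\lambda2W^2\le L^*+\tfrac{3\lambda}2W^2.
\]
Hence $\|u_\tau\|<2W$, and the query at such a radius is less than $-\gamma$.

Now let $k$ come from a successful search. The bounds on $m_\tau$ and $\|u_\tau\|$ follow from $q_k\le\gamma$ if $k\ge1$, and from $\tau_0\ge\Delta$ if $k=0$. If $k$ is the last index, then $\tau_k\le2R/n^2$. Otherwise $q_{k+1}\ge-\gamma$ forces $\tau_{k+1}<\Delta$, so $\tau_k<2\Delta$.\qed

\subsection{Proof of Lemma~\ref{lem:sgd}}\label{app:sgd}

Let $v_t=Pw_t$. Since $F=F\circ P$ and $Pg=g$, the vector $g(w_t)$ is a subgradient of $F$ at $v_t$. Moreover,
\[
v_{t+1}=v_t-\eta_t(\tilde g_t+\lambda v_t),\qquad\tilde g_t=g(w_t)+P\xi_t,\qquad\EE\|\tilde g_t\|^2\le4\tau^2+r\sigma^2\le\Gamma^2,
\]
where $\Gamma=n\gamma\tau=n\lambda W/10$. As $\lambda\eta_t\le1$, the vector $-\lambda v_t$ is a fixed convex combination of $0,\tilde g_1,\dots,\tilde g_{t-1}$. Hence $\EE\|\tilde g_t+\lambda v_t\|^2\le4\Gamma^2$.

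Put $e_t=\EE\|v_t-u_\tau\|^2$ and $j_t=\EE J(v_t)-J(u_\tau)$. Expanding the square and using strong convexity gives $e_{t+1}\le(1-\lambda\eta_t)e_t-2\eta_tj_t+4\eta_t^2\Gamma^2$, and so
\[
t\,j_t\le\frac\lambda4\big(t(t-1)e_t-t(t+1)e_{t+1}\big)+\frac{4\Gamma^2}\lambda.
\]
Summing over $t$ and applying Jensen's inequality yields $\EE J(P\hat w)-J(u_\tau)\le8\Gamma^2/(\lambda T)\le\lambda W^2/2$. The second claim follows by strong convexity.\qed

\subsection{Proof of Lemma~\ref{lem:bias}}\label{app:bias}

Let $\psi=H(\hat w,\cdot)$, $S=\Delta(W+\|P\hat w\|)$ and $I=\{b:|\hat w\cdot x_1+b|\le S\}$. Any two scores differ by at most $\Delta\|P\hat w\|$. So for $b\in I$ every score has absolute value at most $2S$, and for $b$ to the right of $I$ every score exceeds $W\Delta\ge|z_i^*|$.

Since $b^*$ is optimal, there are subgradients $a_i^*\in[-1,1]$ of $\ell_i$ at $z_i^*$ with $\sum_ia_i^*=0$. To the right of $I$, every subgradient of $\psi$ is therefore at least
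\[
\frac1n\sum_ip_i(a_i^*+\alpha)\ge-m_\tau+\alpha(1-m_\tau)\ge2\gamma,
\]
where we used $m_\tau\le4\gamma\le2/5$. By symmetry, every subgradient to the left of $I$ is at most $-2\gamma$. In particular, $\psi$ attains its minimum $F(\hat w)$ in $I$.

Every $b\in I$ has $|b|\le(3n^3+2)RW$, so the two ends $\pm4n^3RW$ of the grid lie on opposite sides of $I$. A successful search therefore gives $\partial^+\psi(\hat b)\le\gamma$ and $\partial^+\psi(\hat b+h)\ge-\gamma$, even when it returns the first or last index. Thus $\psi$ has a subgradient in $[-\gamma,\gamma]$ at some $c\in[\hat b,\hat b+h]$. This $c$ must lie in $I$, which has length $2S$, so $\psi(c)\le F(\hat w)+2\gamma S$. By \eqref{eq:close},
\[
L(\hat w,\hat b)\le L(\hat w,c)+h\le F(\hat w)+2\gamma S+2(4\gamma+\alpha)S+h=F(\hat w)+3\alpha S+h.\tag*{\qed}
\]

\subsection{Proof of Theorem~\ref{thm:main}}\label{app:main}

\textbf{Privacy.}
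Step 1 is $(\eps/3,0)$-DP by Lemmas~\ref{lem:search} and~\ref{lem:radius}. Given $\tau$, Lemma~\ref{lem:sens} shows that Step 2 is a Gaussian mechanism with $\rho=\eps^2/(72\log(1/\delta))$, so it is $(\eps/3,\delta)$-DP. Given $\tau$ and $\hat w$, the queries in Step 3 have sensitivity at most $(6+2+2)/n$ by \eqref{eq:weights}, so Step 3 is $(\eps/3,0)$-DP. Composition gives $(\eps,\delta)$-DP.

\medskip\noindent
\textbf{Utility.}
Define the nonnegative random variables
\[
X=L(\hat\theta)-L^*,\qquad Y=J(P\hat w)-J(u_\tau),\qquad Z=\|P\hat w\|.
\]
Since $F$ is $2\tau$-Lipschitz, we always have $\|u_\tau\|\le2\tau/\lambda\le nW$. Lemmas~\ref{lem:radius} and~\ref{lem:sgd} then give
\[
\EE Z^2\le2\,\EE\|u_\tau\|^2+2W^2\le2(16+n^{-4})W^2+2W^2\le36W^2.
\]
Let $\mathcal E$ be the event that both searches succeed and $Z\le n^3W$. On $\mathcal E$, by \eqref{eq:scores} and \eqref{eq:close},
\[
F(\hat w)\le J(P\hat w)\le Y+J(w^*)\le Y+L^*+2\alpha W\Delta+\alpha W\tau/2.
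\]
Insert this into Lemma~\ref{lem:bias}. We have $\EE Z\le6W$ and $\EE[Y\mid\tau]\le\alpha W\tau/2$, and $\tau\le2\Delta+2R/n^2$ when the first search succeeds. Hence
\[
\EE[X\mathbf 1_{\mathcal E}]\le\alpha W(2\Delta+2R/n^2)+23\alpha W\Delta+h.
\]

For the complement, $|\ell_i(z)|\le|z|$ gives the crude bound $X\le RZ+|\hat b|+W\Delta\le6R\max\{Z,n^3W\}$. The event $Z>n^3W$ thus contributes at most $6R\,\EE Z^2/(n^3W)\le216h$ to $\EE X$. The rest of the complement has probability at most $2n^{-6}$ and contributes at most $12h$. Finally, $229h\le\alpha WR/n^2$ because $\alpha n\ge6000$. Therefore $\EE X\le25\alpha W(\Delta+R/n^2)$, and multiplying by $G$ undoes the normalization.\qed

\end{document}
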